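# Optimal Mini-Batch Stochastic Optimization for Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the training samples must be read in order to solve canonical correlation analysis (CCA) to global optimality. The known stochastic algorithms have incomparable running times, and we give one algorithm that improves on all of them. For unregularized CCA with $N$ samples in dimension $d$, trace condition number $\kappa$, top correlation $\rho_1$ and gap $\Delta$, it reads

$$\tilde O\left(N+\sqrt{\frac{d\kappa\rho_1}{\Delta}}+N\sqrt{\frac{(1-\rho_1)\min\{\rho_1,\sqrt{d/N}\}}{\Delta}}\right)$$

samples. The condition number is thus separated from the sample size, and the cost of nonconvexity vanishes as the views become perfectly correlated. We then prove that all three terms are necessary in high dimension. The lower bound holds for every randomized algorithm that reads the data through at most $d^{1-\Omega(1)}$ adaptively chosen mini-batches, a class that contains our algorithm.

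## 1 Introduction

Canonical correlation analysis (CCA, [1]) looks for the most strongly correlated linear features of two views. We are given pairs $(x_i,y_i)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ for $i=1,\dots,N$, and we write $d=d_x+d_y$. The problem is

$$\max_{u,v}\ u^\top\Sigma_{xy}v\qquad\text{s.t.}\quad u^\top\Sigma_{xx}u=v^\top\Sigma_{yy}v=1,\tag{1}$$

where $\Sigma_{xy}=\frac1N\sum_ix_iy_i^\top$, $\Sigma_{xx}=\frac1N\sum_ix_ix_i^\top+\gamma_xI$, $\Sigma_{yy}=\frac1N\sum_iy_iy_i^\top+\gamma_yI$, and $\gamma_x,\gamma_y\ge0$. The canonical correlations $1\ge\rho_1\ge\rho_2\ge\cdots$ are the singular values of $\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. The optimal value is $\rho_1$, attained at a pair $(u^*,v^*)$.

We assume that positive numbers $\Delta,\mu,L$ are known with

$$\Delta\le\rho_1-\rho_2,\qquad \Sigma_{xx},\Sigma_{yy}\succeq\mu I,\qquad \frac1N\sum_i\left(\|x_i\|^2+\|y_i\|^2\right)+\max(\gamma_x,\gamma_y)\le L.$$

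Put $\kappa=L/\mu$ and $k=\min\{d,N,\kappa\}$. Without regularization we have $d/2\le k\le d$.

Wang, Wang, Garber and Srebro [2] gave globally convergent stochastic algorithms for (1), based on alternating least squares (ALS) and on shift-and-invert preconditioning (SI). Neither dominates the other, and the accelerated methods of [4, 5] do not dominate SI either. The analysis of SI also splits into two cases. Its leading term is $\sqrt{N\kappa/\Delta}$ if the per-sample objectives are convex, and $N^{3/4}\sqrt{\kappa/\Delta}$ otherwise. It is therefore natural to ask for the true complexity of (1), and for the part of it that is due to nonconvexity.

We measure complexity through the two operations from which mini-batch gradients are built. For a nonempty set $S$ of indices:

- a **projection call** takes $(u,v)$ and returns $(x_i^\top u,\ y_i^\top v)_{i\in S}$;
- a **combination call** takes coefficients $(a_i,a_i')_{i\in S}$ and returns $\sum_{i\in S}a_ix_i$ and $\sum_{i\in S}a_i'y_i$.

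Either call counts as $|S|$ **accesses** and takes time $O(d|S|)$.

Our main result is that the number of accesses needed by mini-batch methods is, up to logarithmic factors,

$$\mathcal W(\rho_1):=N+\sqrt{\frac{k\kappa\rho_1}{\Delta}}+N\sqrt{\frac{(1-\rho_1)\min\{\rho_1,\sqrt{k/N}\}}{\Delta}}.\tag{2}$$

Theorem 6 attains (2) on every dataset. Theorem 7 gives the matching lower bound once $d$ is polynomially large in $\kappa/d$ and $\rho_1/\Delta$.

Table 1 compares (2) with earlier bounds. Up to a constant, (2) is never larger than any of them, and it can be polynomially smaller than all of them. For example, let $N=d^2$, $\kappa=d^{3/2}$, $\Delta=d^{-1/2}$ and $\rho_1=1/2$. Every earlier row then amounts to at least order $d^{1/4}$ passes over the data, whereas (2) is $O(N)$.

**Table 1:** Number of accesses, omitting logarithmic factors. Running times are $d$ times the upper bounds. The first four rows were proved with $\max_i$ in place of the average in the definition of $\kappa$.

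| Algorithm | Accesses |
|---|---|
| ALS with accelerated SVRG [2] | $(N+\sqrt{N\kappa})\,(\rho_1/\Delta)^2$ |
| CCALin [3] with accelerated SVRG | $(N+\sqrt{N\kappa})\,\rho_1/\Delta$ |
| SI with accelerated SVRG [2] | $N+N^{3/4}\sqrt{\kappa/\Delta}$ |
| Doubly accelerated methods [4, 5] | $(N+\sqrt{N\kappa})\sqrt{\rho_1/\Delta}$ |
| The same, with the regression solver of [6] | $(N+\sqrt{d\kappa})\sqrt{\rho_1/\Delta}$ |
| **This work: upper bound** | $\mathcal W(\rho_1)$ |
| **This work: mini-batch lower bound** | $\mathcal W(\rho_1)$ |

**Notations.** We write $\|w\|_M^2=w^\top Mw$ for $M\succeq0$. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides powers of $\log(Nd\kappa/(\Delta\eta))$, where $\eta\in(0,1/2]$ is the target accuracy and failure probability.

## 2 Motivation: Preconditioning with a convex shift

Define

$$A=\begin{bmatrix}0&\Sigma_{xy}\\ \Sigma_{xy}^\top&0\end{bmatrix},\qquad B=\begin{bmatrix}\Sigma_{xx}&0\\0&\Sigma_{yy}\end{bmatrix},\qquad Q_\lambda=\lambda B-A.$$

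The nonzero eigenvalues of $B^{-1}A$ are $\pm\rho_j$, and its top eigenvector is $w^*=(u^*;v^*)/\sqrt2$. Shift-and-invert [2, 7] finds $w^*$ by solving a few linear systems in $Q_\lambda$, with $\lambda$ decreasing towards $\rho_1$.

Let $B_i=\mathrm{diag}(x_ix_i^\top,y_iy_i^\top)$, $R_i=(x_i;-y_i)(x_i;-y_i)^\top$ and $\Gamma=\mathrm{diag}(\gamma_xI,\gamma_yI)$. Then

$$Q_\lambda=\frac1N\sum_i\big(R_i+(\lambda-1)B_i\big)+\lambda\Gamma .$$

As observed in [2], the summands are positive semidefinite while $\lambda\ge1$. We use such a convex shift as a preconditioner for the nonconvex ones.

Fix an upper bound $\bar\rho\in[\rho_1,1]$ and a margin $g\in[\Delta/2,1]$, and put

$$\lambda=\bar\rho+g,\qquad \tau=1-\bar\rho+g,\qquad Q=Q_\lambda,\qquad P=Q_{1+g},\qquad P_i=R_i+gB_i .$$

The leverage score of sample $i$ is $\ell_i=\mathrm{tr}(P^{-1}P_i)/N$. Call a distribution $p$ on the samples *good* if $p_i=\Omega(\ell_i/k)$ and $p_i=\Omega(\mathrm{tr}(B_i)/(NL))$ for all $i$. For $i\sim p$, unbiased estimates of $P$ and $Q$ are

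$$\tilde P=\frac{P_i}{Np_i}+(1+g)\Gamma,\qquad \tilde Q=\frac{R_i+(\lambda-1)B_i}{Np_i}+\lambda\Gamma .$$

The next lemma is proved in Appendix A.

**Lemma 1 (The convex shift).**

(a) $\tau B\preceq P\preceq3B\preceq 3LI$ and $\frac g\tau P\preceq Q\preceq2\lambda P$.

(b) $\sum_i\ell_i\le6k$.

(c) If $p$ is good, then $0\preceq\tilde P\preceq O(k)P$ and $\|\tilde P\|=O(L)$. Moreover, $\mathbb E\|(\tilde Q-Q)w\|_{P^{-1}}^2\le O(k)\|w\|_P^2$ for all $w$.

**Remarks.** The lemma explains the shape of (2). Part (a) suggests that about $\sqrt{\lambda\tau/g}$ accelerated steps preconditioned by $P$ should suffice. By (c), $\tilde O(k)$ samples approximate $P$, and applying the inverse of that subsample costs about $\sqrt{k\kappa/\tau}$. The product of these two quantities is the second term of (2). The variance in (c) has no factor of $\kappa$ beyond $k$, and it produces the third term.

To make the two costs add, we need a solver that uses mini-batches without taking more preconditioned steps than the exact accelerated method.

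## 3 Our algorithm

### 3.1 Accelerated solvers with mini-batches

An *$\varepsilon$-solver* for $M\succ0$ is a randomized procedure that maps any $b$ to a vector $w$ with

$$\mathbb E\|w-M^{-1}b\|_M^2\le\varepsilon^2\|M^{-1}b\|_M^2.$$

Each use draws fresh randomness. Applying a $\frac12$-solver $j$ times to the current residual gives a $2^{-j}$-solver, at the price of $j$ exact products with $M$. We call this *refinement*. It plays the role of the batch gradient in SVRG [8].

Algorithm 1 is Nesterov's method [9] with a preconditioner $H$.

> **Algorithm 1** Preconditioned accelerated solver for $Mw=b$.
>
> **Input:** $b$, and $H,\delta$ with $\delta H\preceq M\preceq H$.
>
> Set $q=\sqrt\delta$ and $w=z=0$. Repeat $\lceil12/q\rceil$ times:
>
> 1. $\bar w\leftarrow(w+qz)/(1+q)$.
> 2. Draw an independent estimate $\hat M$ of $M$.
> 3. Compute $h\approx H^{-1}(\hat M\bar w-b)$ with a $(q/400)$-solver for $H$.
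> 4. $w\leftarrow\bar w-h$ and $z\leftarrow(1-q)z+q\bar w-h/q$.
>
> **Output:** $w$.

**Lemma 2 (Convergence of Algorithm 1).** Suppose that $\mathbb E\hat M=M$ and that $\mathbb E\|(\hat M-M)w\|_{H^{-1}}^2\le\frac q{400}\|w\|_M^2$ for all $w$. Then Algorithm 1 is a $\frac12$-solver for $M$.

We nest two copies of Algorithm 1. The inner copy solves a regularized system with mini-batches. The outer copy uses that system as its preconditioner, as in accelerated proximal point methods [10, 11]. Acceleration at both levels was used for convex sums in [12].

**Lemma 3 (Two-level solver).** Let $\delta H\preceq M\preceq H$ and $\nu\in[\delta,1]$. Let $\tilde M$ be a random matrix with mean $M$ and

$$\mathbb E\|(\tilde M-M)w\|_{H^{-1}}^2\le V\|w\|_{M+\nu H}^2\quad\text{for all }w.$$

Then $M$ has a $\frac12$-solver that uses, up to a factor $O(\log(2/\delta))$, at most $\sqrt{\nu/\delta}$ exact products with $M$ and $\delta^{-1/2}$ inner steps. An inner step consists of one product with $H$, one use of a $(\sqrt\delta/600)$-solver for $H$, and one product with an average of $\lceil400V/\sqrt\nu\rceil$ independent copies of $\tilde M$.

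Both lemmas are proved in Appendix B. The number of solves with $H$ does not depend on $\nu$, so $\nu$ is free to balance the other two costs.

### 3.2 Stochastic optimization of the shifted problems

**The preconditioner.** We apply Lemma 3 first to a subsample of $P$, with $H$ a multiple of the identity. The same solver lets us compute the leverage scores, by random projections [13] and a decreasing ridge [14], as was done for regression in [6].

**Lemma 4 (Preprocessing).** With probability $1-\eta\Delta/6$, we can compute a good distribution $p$ and an average $\hat P$ of $\tilde O(k)$ copies of $\tilde P$ such that $\frac12P\preceq\hat P\preceq\frac32P$. This takes $\tilde O(N+\sqrt{k\kappa/\tau})$ accesses in $\tilde O(\sqrt{\kappa/\tau})$ calls. The matrix $\hat P$ then has a $\frac12$-solver that uses $\tilde O(\sqrt{k\kappa/\tau})$ accesses in $\tilde O(\sqrt{\kappa/\tau})$ calls.

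**The shifted system.** We apply Lemma 3 again, with $M=Q$ and $H=4\lambda\hat P$.

**Theorem 5 (Solving a shifted problem).** After successful preprocessing, $Q$ has a $\frac12$-solver that makes $\tilde O(\sqrt{\kappa\lambda/g})$ calls and

$$\tilde O\left(N+\sqrt{\frac{k\kappa\lambda}g}+N\sqrt{\frac{\tau\min\{\lambda,\sqrt{k/N}\}}g}\right)$$

accesses. The preprocessing obeys the same two bounds.

The proofs are in Appendix C.

### 3.3 Locating the shift, and time complexity

The outer loop is a variant of SI [2] that keeps $\rho_1$ in the interval $[\bar\rho-g,\bar\rho]$. It starts with a large margin, which keeps the early stages cheap when $\rho_1$ is small.

> **Algorithm 2** Shift-and-invert with convex-shift preconditioning.
>
> **Input:** the data, $\Delta,\mu,L$ and $\eta$.
>
> Set $T=\lceil C\log(d\kappa/\eta)\rceil$ for a large absolute constant $C$, and $\varepsilon=\eta\Delta3^{-T}/(12T)$. Draw a standard Gaussian $w_0$ and rescale it so that $\|w_0\|_B=1$. Set $\bar\rho=g=1$. Repeat:
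>
> 1. Run the preprocessing for $(\bar\rho,g)$.
> 2. For $t=1,\dots,T$, compute $w_t\approx gQ^{-1}Bw_{t-1}$ with the solver of Theorem 5, refined to an $\varepsilon$-solver.
> 3. If $g\le\Delta$, stop.
> 4. Set $\bar\rho\leftarrow\min\{1,\ \lambda-g\|w_T\|_B^{-1/T}+g/4\}$, and then $g\leftarrow g/2$.
>
> **Output:** the two blocks $(u,v)$ of $w_T$, each rescaled to satisfy its constraint in (1).

**Theorem 6 (Convergence of Algorithm 2).** On every dataset, with probability at least $1-\eta$, the output satisfies

$$\min\left((u^\top\Sigma_{xx}u^*)^2,(v^\top\Sigma_{yy}v^*)^2\right)\ge1-\eta,\qquad u^\top\Sigma_{xy}v\ge\rho_1(1-\eta),$$

and the algorithm makes $\tilde O(\mathcal W(\rho_1))$ accesses in $\tilde O(\sqrt{\kappa\rho_1/\Delta})$ calls. It then takes time $\tilde O(d\,\mathcal W(\rho_1))$ and uses $\tilde O(N+d)$ working memory.

The proof is in Appendix D.

**Remarks.** The algorithm does not need to know $\rho_1$.

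The third term of (2) is at most $N$ whenever $N\ge k(1-\rho_1)^2/\Delta^2$. For comparison, estimating the canonical directions of Gaussian data takes on the order of $d(1-\rho_1^2)(1-\rho_2^2)/\Delta^2$ samples [15]. At that sample size and beyond, CCA costs polylogarithmically many passes plus a term that does not grow with $N$.

## 4 A matching lower bound

We now allow any randomized algorithm that learns about the data through projection and combination calls. It may choose every index set, vector and coefficient adaptively, and its memory and computation are unrestricted.

Some limit on the number of calls is needed, because $N$ combination calls of size one reveal the whole dataset. We allow $d^{1-\alpha}$ calls, for arbitrarily small fixed $\alpha>0$.

**Theorem 7 (Lower bound).** There is an absolute constant $c>0$ such that the following holds for every $\alpha\in(0,1/3]$ and every even $d\ge d_0(\alpha)$. Suppose that

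$$N\ge4d,\qquad\kappa\ge2d,\qquad0<32\Delta\le\rho\le1,\qquad\frac{\kappa\rho}{d\Delta}\le d^{\alpha/3}.$$

Consider the datasets with $d_x=d_y=d/2$ and $\gamma_x=\gamma_y=0$ for which $(\Delta,\mu,L)=(\Delta,1,\kappa)$ are valid parameters and $|\rho_1-\rho|\le\Delta$.

Let an algorithm make at most $d^{1-\alpha}$ calls and at most $c\,\mathcal W(\rho)$ accesses. Then on one of these datasets it fails, with probability at least $1/2$, to output $(u,v)$ with

$$\frac{|u^\top\Sigma_{xy}v|}{\|u\|_{\Sigma_{xx}}\|v\|_{\Sigma_{yy}}}\ge\rho_1-\frac\Delta2.\tag{3}$$

**Tightness.** On these datasets $k=d$ and $\mathcal W(\rho_1)=\Theta(\mathcal W(\rho))$. Algorithm 2 with $\eta=\Delta/2$ achieves (3) in $\tilde O(d^{1/2+\alpha/6})$ calls. This is below $d^{1-\alpha}$ when $d$ is large and $N$ and $1/\Delta$ are polynomial in $d$. The two theorems therefore match within the same model, jointly in $N,d,\kappa,\rho_1$ and $\Delta$.

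**The hard distribution.** Let $D=d/2$, let $n$ be even, and let $\epsilon\le1/20$. Put $r=\sqrt{D/n}$, and assume that $\beta:=(1+\epsilon)r<1$. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^D$. Let $Z=[z_1,\dots,z_n]$ have independent columns

$$z_i\sim\mathcal N(0,\ I-\beta\theta\theta^\top).$$

Let $\omega_1\le\omega_2\le\cdots$ be the eigenvalues of $W=ZZ^\top/n$. The spike is just strong enough to separate $\omega_1$ from the rest. The next lemma is a quantitative form of a known limit [16] and is proved in Appendix E.

**Lemma 8 (Spectrum).** Let $D$ be large and $\epsilon\ge D^{-1/10}$, and put

$$\omega_*=(1-\beta)\Big(1-\frac r{1+\epsilon}\Big)=(1-r)^2-\frac{r\epsilon^2}{1+\epsilon}.$$

With probability at least $0.9$,

$$\|W-I\|\le6r,\qquad|\omega_1-\omega_*|\le\frac{r\epsilon^2}{100},\qquad\min_{v\perp\theta,\ \|v\|=1}v^\top Wv\ge(1-r)^2-\frac{r\epsilon^2}{100}.$$

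The central step shows that about $1/\epsilon$ passes are needed to find a direction correlated with $\theta$, however the passes are divided into mini-batches.

**Lemma 9 (Slow growth of the overlap).** Let $J\le\epsilon D$ be even. Suppose that an adaptive randomized algorithm asks for at most $n/(4\epsilon)$ numbers $z_i^\top v$, involving at most $J$ distinct vectors $v$, and for at most $J$ vectors $Za$. Let $\mathcal V$ be the span of the vectors $v$. Then

$$\mathbb E\|\mathrm{proj}_{\mathcal V}\theta\|^2=O\left(\frac J{\epsilon D}\log\frac1{\epsilon(1-\beta)}\right).$$

The strategy of bounding overlap and information in terms of each other is due to Simchowitz, El Alaoui and Recht [17], who applied it to full products with a spiked Wigner matrix. We need the overlap to grow by a factor $1+O(\epsilon)$ per *pass*, although a pass may contain many adaptive calls on overlapping sets. Appendix F obtains this from a divergence bound that holds for arbitrary adaptive linear measurements of $Z$. Appendix G embeds $W$ in CCA and proves Theorem 7.

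**Scope.** Theorem 7 is an oracle bound in high dimension. It does not cover methods that make $d$ or more calls, and in particular methods with batch size one. It also does not restrict algorithms that work directly on the entries of the data.

## A Proof of Lemma 1

**(a)** The definition of $L$ gives $B\preceq LI$. Diagonalize $A$ and $B$ simultaneously. An eigenvalue $t\in[-\bar\rho,\bar\rho]$ of $B^{-1}A$ corresponds to the eigenvalue $1+g-t\in[\tau,3]$ of $B^{-1}P$. It also corresponds to the eigenvalue

$$\frac{\lambda-t}{1+g-t}=1-\frac{1-\bar\rho}{1+g-t}$$

of $P^{-1}Q$. This ratio is nonincreasing in $t$. It equals $g/\tau$ at $t=\bar\rho$ and is at most $2\lambda$ at $t=-\bar\rho$.

**(b)** Let $P_0=\frac1N\sum_iP_i$. Then $\sum_i\ell_i$ is the sum of the generalized eigenvalues of $(P_0,P)$, all of which lie in $[0,1]$. It is therefore at most $\mathrm{rank}\,P_0\le\min\{d,2N\}$.

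If a view has regularization parameter below $\mu/2$, its unregularized covariance is at least $(\mu/2)I$. Taking traces, such views have at most $2\kappa$ coordinates in total. By Cauchy interlacing, deleting these coordinates lowers the sum of generalized eigenvalues by at most $2\kappa$. On the remaining coordinates $P\succeq(\mu/2)I$, so the remaining sum is at most $2\,\mathrm{tr}(P_0)/\mu\le4\kappa$.

**(c)** We have $P_i/N\preceq\ell_iP$ and $(1+g)\Gamma\preceq P$, so $\tilde P\preceq O(k)P$. The bound $\|\tilde P\|=O(L)$ follows from $\mathrm{tr}P_i\le2\,\mathrm{tr}B_i$.

Let $\tilde B=B_i/(Np_i)+\Gamma$. The block-diagonal parts of $\tilde P$ and $P$ are $(1+g)\tilde B$ and $(1+g)B$. Taking block-diagonal parts preserves the semidefinite order, so $\tilde B\preceq O(k)B$. Now

$$\tilde Q=\tilde P-(1-\bar\rho)\tilde B,\qquad(1-\bar\rho)B\preceq P .$$

Thus $\tilde Q$ is a difference of two random matrices $F$, each satisfying $0\preceq F\preceq O(k)P$ and $\mathbb EF\preceq P$. For each of them,

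$$\mathbb E[FP^{-1}F]\preceq O(k)\,\mathbb EF\preceq O(k)P.$$

This bounds $\mathbb E\|\tilde Qw\|_{P^{-1}}^2$, and hence the variance. ∎

## B Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Change variables so that $H=I$. Let $w_\star=M^{-1}b$. The case $b=0$ is trivial, so normalize $\|w_\star\|_M=1$. Define

$$\Psi=\|w-w_\star\|_M^2+q^2\|z-w_\star\|^2.$$

This is a squared Euclidean norm of the error in the pair $(w,z)$. Initially $\Psi\le2$.

*An exact step.* For this paragraph, translate so that $w_\star=0$, and take $h=M\bar w$. Since $M\preceq I$, we have $\|\bar w-h\|_M^2\le\|\bar w\|_M^2-\|h\|^2$. The vector $z'=(1-q)z+q\bar w$ satisfies $qz'=\bar w-(1-q)w$. Therefore

$$\begin{aligned}\Psi^+&\le\|\bar w\|_M^2-2qh^\top z'+q^2\|z'\|^2\\
&=-\|\bar w\|_M^2+2(1-q)\bar w^\top Mw+q^2\|z'\|^2\\
&\le(1-q)\Psi-q\|\bar w\|_M^2+q^3\|\bar w\|^2\ \le\ (1-q)\Psi .\end{aligned}$$

*The actual step.* Now $h=M(\bar w-w_\star)+\xi+\zeta$. Here $\xi=(\hat M-M)\bar w$ has conditional mean zero, and $\zeta$ is the error of the solver for $H$. Since $\|\bar w-w_\star\|_M^2\le2\Psi$, conditionally on the past we have

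$$\mathbb E\|\xi\|^2\le\frac q{100}(1+\Psi),\qquad\mathbb E\|\zeta\|^2\le3\Big(\frac q{400}\Big)^2(1+\Psi).$$

Changing $h$ by a vector $e$ changes $(w,z)$ by $(-e,-e/q)$, whose squared norm in the sense of $\Psi$ is at most $2\|e\|^2$. We use the zero mean for $\xi$ and Young's inequality for $\zeta$:

$$\begin{aligned}\mathbb E\Psi^+&\le\Big(1+\frac q2\Big)\Big[(1-q)\Psi+2\mathbb E\|\xi\|^2\Big]+\Big(1+\frac2q\Big)2\mathbb E\|\zeta\|^2\\
&\le\Big(1-\frac q2\Big)\Psi+\frac q{32}(1+\Psi)\ \le\ \Big(1-\frac q4\Big)\Psi+\frac q{32}.\end{aligned}$$

After $\lceil12/q\rceil$ steps, $\mathbb E\Psi\le2e^{-3}+1/8<1/4$. ∎

**Proof of Lemma 3.** Let $M_\nu=M+\nu H$, so that $\frac\nu2(2H)\preceq M_\nu\preceq2H$. Estimate $M_\nu$ by $\nu H$ plus the stated mini-batch average. The variance of this estimate in the $(2H)^{-1}$ norm is at most $\frac{\sqrt\nu}{800}\|w\|_{M_\nu}^2$. Lemma 2 with $q=\sqrt{\nu/2}$ therefore gives a $\frac12$-solver for $M_\nu$ with $O(\nu^{-1/2})$ inner steps. Refine it $O(\log(2/\delta))$ times.

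Next, $\frac\delta{2\nu}M_\nu\preceq M\preceq M_\nu$. Apply Lemma 2 to $M$, with preconditioner $M_\nu$ and $\hat M=M$. This uses the refined solver $O(\sqrt{\nu/\delta})$ times. Multiplying the counts proves the lemma. ∎

## C Proofs of Lemma 4 and Theorem 5

We use the matrix Chernoff bound [18]. If independent positive semidefinite $d\times d$ matrices have common mean $M\succ0$ and are at most $KM$, then the average of $O(K\log(d/\eta'))$ of them lies between $\frac12M$ and $\frac32M$ with probability $1-\eta'$.

**Proof of Lemma 4.** There are $\tilde O(1)$ randomized steps below. Each is run with failure probability small enough for a union bound, at logarithmic cost.

For $s\in[0,3L]$, let

$$\ell_i(s)=\mathrm{tr}\big((P+sI)^{-1}P_i\big)/N\le\ell_i.$$

Then $P_i/N\preceq\ell_i(s)(P+sI)$.

*Norms.* For $h\sim\mathcal N(0,I)$, the number $h^\top B_ih$ is a sum of two squared Gaussians and has mean $\mathrm{tr}B_i$. Apply chi-squared concentration to each summand. Then $\tilde O(1)$ full projection calls estimate every $\mathrm{tr}B_i$ within a factor $2$.

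*From scores to a solver.* Suppose we know every $\ell_i(s)$ within a factor $20$. Let $p$ be the equal mixture of the normalized score estimates and the normalized norm estimates. By Lemma 1(b), and as in Lemma 1(c),

$$0\preceq\tilde P+sI\preceq O(k)(P+sI),\qquad \tilde P+sI\preceq H:=O(L)\,I.$$

An average $M$ of $m=\tilde O(k)$ copies of $\tilde P+sI$ thus lies between $\frac12(P+sI)$ and $\frac32(P+sI)$. In particular, $\delta H\preceq M\preceq H$ with $\delta=\Omega(\tau/\kappa)$.

Let $\tilde M$ be a uniformly chosen one of these $m$ summands. Then $\mathbb E[\tilde MH^{-1}\tilde M]\preceq M$. Apply Lemma 3 with $V=1$ and $\nu=\max\{\delta,1/m\}$. The resulting solver makes $\tilde O(\sqrt{\kappa/\tau})$ calls, and its number of accesses is

$$\tilde O\big(m\sqrt{\nu/\delta}+(\delta\nu)^{-1/2}\big)=\tilde O\big(m+\sqrt{m/\delta}\big)=\tilde O\big(\sqrt{k\kappa/\tau}\big).$$

The last step uses $k\le\kappa$ and $\tau\le2$.

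*From a solver to scores.* The matrix $M$ is a diagonal matrix plus weighted outer products of sampled data vectors. One combination call therefore produces $\xi\sim\mathcal N(0,M)$. For $h=M^{-1}\xi$, the number $h^\top P_ih/N$ is a sum of three squared Gaussians. Its mean is $\mathrm{tr}(M^{-1}P_i)/N\in[\frac23,2]\,\ell_i(s)$. An average of $\tilde O(1)$ independent copies lies in $[\frac13,3]\,\ell_i(s)$ for all $i$.

Since $\mathbb E\|h\|_M^2=d$, refinement and Markov's inequality give approximations $h'$ with $\|h'-h\|_{P+sI}\le1/4$. Replacing each $h$ by $h'$ changes the square root of the $i$-th average by at most $\sqrt{\ell_i(s)}/4$. So $\tilde O(1)$ solves and full projection calls give every $\ell_i(s)$ within a factor $10$.

*The chain.* At $s=3L$ we have $sI\preceq P+sI\preceq2sI$, so the norm estimates give the scores within a factor $4$. Halving $s$ changes each score by a factor of at most $2$, and the two preceding steps restore the factor $10$. After $O(\log(2\kappa/\tau)+1)$ halvings we have $s\le\tau\mu$, and hence $\ell_i(s)\le\ell_i\le2\ell_i(s)$. A last construction of the solver, at $s=0$, gives a good $p$ and the matrix $\hat P$. ∎

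**Proof of Theorem 5.** Let $H=4\lambda\hat P$, so that $2\lambda P\preceq H\preceq6\lambda P$. Lemma 1 gives $\delta H\preceq Q\preceq H$ with $\delta=g/(6\lambda\tau)$. It also gives

$$\mathbb E\|(\tilde Q-Q)w\|_{H^{-1}}^2\le V_0\|w\|_H^2,\qquad V_0=O(k/\lambda^2).$$

If $V_0\le N$, apply Lemma 3 with $\nu=\max\{\delta,\sqrt{V_0/N}\}$ and $V=V_0/\nu$. Each mini-batch has size $O(1+V_0\nu^{-3/2})=O(1+N\sqrt\nu)$. If $V_0>N$, apply Lemma 2 with exact products, and put $\nu=1$.

In both cases the products with $Q$ and its estimates use $\tilde O(N\sqrt{\nu/\delta}+\delta^{-1/2})$ accesses, and

$$\frac\nu\delta\le1+\frac{\min\{1,\sqrt{V_0/N}\}}\delta=O\Big(1+\frac\tau g\min\{\lambda,\sqrt{k/N}\}\Big).$$

There are also $\tilde O(\delta^{-1/2})$ products and solves with $H$. By Lemma 4 they use

$$\tilde O\big(\sqrt{\lambda\tau/g}\,\sqrt{k\kappa/\tau}\big)=\tilde O\big(\sqrt{k\kappa\lambda/g}\big)$$

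accesses in $\tilde O(\sqrt{\kappa\lambda/g})$ calls. These bounds absorb the remaining $\tilde O(\delta^{-1/2})$ accesses and calls. Finally, $1/\tau\le2\lambda/g$ by Lemma 1(a), so they cover the preprocessing too. ∎

## D Proof of Theorem 6

For a standard Gaussian $\xi$, the variable $\xi^\top Bw^*$ is Gaussian with variance at least $\mu$, and $\mathbb E\|\xi\|_B^2\le dL$. Hence, with probability $1-\eta/3$,

$$|w_0^\top Bw^*|\ge\varsigma,\qquad\text{where }\varsigma=(\eta/(d\kappa))^{O(1)}.$$

Choose $C$ so that $(2/3)^T\le\varsigma\eta/100$ and $T\ge10\log(2/\varsigma)$.

We show by induction that $\bar\rho-g\le\rho_1\le\bar\rho\le1$. This holds initially. When it holds, $K=gQ^{-1}B$ is positive and self-adjoint in the $B$ inner product. Its top eigenvalue is $\vartheta=g/(\lambda-\rho_1)\in[\frac12,1]$.

*Inexact products.* We have $Q\succeq gB$ and $\|Kw\|_Q^2\le g\|w\|_B^2$. So, conditionally on $w_{t-1}$,

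$$\mathbb E\|w_t-Kw_{t-1}\|_B^2\le\varepsilon^2\|w_{t-1}\|_B^2.$$

The root mean square $e_t$ of $\|w_t-K^tw_0\|_B$ therefore obeys $e_t\le e_{t-1}+\varepsilon(1+e_{t-1})$, which gives $e_T\le2T\varepsilon$. By Markov's inequality, with probability $1-\eta\Delta/6$,

$$\|w_T-K^Tw_0\|_B\le3^{-T}\le\frac\eta{100}\,\varsigma\vartheta^T.\tag{4}$$

There are at most $2/\Delta$ stages. So the initialization, all preprocessing steps and all instances of (4) succeed with probability at least $1-\eta$.

*The invariant.* By (4), $\varsigma\vartheta^T/2\le\|w_T\|_B\le2\vartheta^T$. Thus $g\|w_T\|_B^{-1/T}$ is within a factor $e^{0.1}$ of $\lambda-\rho_1\le2g$, and so within $g/4$ of it. The new $\bar\rho$ lies in $[\rho_1,\rho_1+g/2]$, as required.

*The output.* In the last stage $g\le\Delta$, so every other eigenvalue of $K$ is at most $\frac23\vartheta$. By (4), $w_T$ is a multiple of $w^*+e$ with $\|e\|_B\le\eta/50$. Normalizing a vector at most doubles its distance to a unit vector. Hence, up to a common sign,

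$$\|u-u^*\|_{\Sigma_{xx}}\le\eta,\qquad\|v-v^*\|_{\Sigma_{yy}}\le\eta.$$

This gives the alignments. Since $Q_{\rho_1}w^*=0$ and $0\preceq Q_{\rho_1}\preceq2\rho_1B$,

$$2(\rho_1-u^\top\Sigma_{xy}v)=\|(u-u^*;v-v^*)\|_{Q_{\rho_1}}^2\le4\rho_1\eta^2\le2\rho_1\eta .$$

*The cost.* In every stage $g>\Delta/2$, $\lambda\le\rho_1+2g$ and $\tau\le1-\rho_1+g$. Therefore

$$\lambda/g\le4\rho_1/\Delta,\qquad\tau/g\le1+2(1-\rho_1)/\Delta.$$

Theorem 5 is invoked $\tilde O(1)$ times, which gives the stated numbers of accesses and calls. The remaining work is $\tilde O(d)$ per access. The algorithm stores $\tilde O(1)$ vectors of length $d$ or $N$. ∎

## E Proof of Lemma 8

Let $e=C'\sqrt{\log D/n}=C'r\sqrt{\log D/D}$ for a large constant $C'$. Our assumption on $\epsilon$ gives $e=o(r\epsilon^2)$.

For $D'\le n$, the singular values of a standard Gaussian $D'\times n$ matrix lie within $\sqrt{D'}+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [19]. Apply this to the part of $Z$ orthogonal to $\theta$. On $\theta^\perp$, the form $W$ is then at least $(1-r)^2-2e$, which is the third claim. By interlacing, $\omega_2\ge(1-r)^2-2e$. Applying the same bound to $(I-\beta\theta\theta^\top)^{-1/2}Z$ gives $\|W-I\|\le4r+\beta\le6r$.

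To locate $\omega_1$, bidiagonalize $Z$ starting from the row $\theta^\top Z$ [20, 21]. This shows that $W$ is orthogonally similar to $GG^\top$, where $G$ is lower bidiagonal with chi-distributed entries

$$G_{11}=\sqrt{1-\beta}\,\frac{\chi_n}{\sqrt n},\qquad G_{jj}=\frac{\chi_{n-j+1}}{\sqrt n}\ \ (j\ge2),\qquad G_{j+1,j}=\frac{\chi_{D-j}}{\sqrt n}.$$

Let $G_\infty$ be the infinite lower bidiagonal matrix with diagonal $(\sqrt{1-\beta},1,1,\dots)$ and constant subdiagonal $r$. Let $m=\lceil\sqrt D\rceil$. By Gaussian concentration, with probability $1-o(1)$ the first $m$ columns of $G$ and $G_\infty$ differ entrywise by at most $e$.

Put $q=1/(1+\epsilon)$ and $v=((1-\beta)^{-1/2},-q,q^2,-q^3,\dots)$. Then $(G_\infty^\top v)_j=(1-qr)(-q)^{j-1}$. Since $r/q=\beta$,

$$G_\infty G_\infty^\top v=(1-qr)(1-\beta)v=\omega_*v.$$

Let $v'$ be the truncation of $v$ to its first $m$ coordinates. Then $\|v'\|\ge1$ and $\|v-v'\|\le q^m/\sqrt{1-q^2}=O(1/D)$. Also $\|G_\infty G_\infty^\top-\omega_*I\|=O(r)$, and $GG^\top v'$ involves only the first $m$ columns of $G$. Hence

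$$\|(GG^\top-\omega_*I)v'\|=O(e)\|v'\|.$$

So $W$ has an eigenvalue within $O(e)$ of $\omega_*$. This eigenvalue lies below $(1-r)^2-2e\le\omega_2$, and therefore it is $\omega_1$. ∎

## F Proof of Lemma 9

Fix the algorithm's internal randomness. Let $\mathbb P_\theta$ be the law of $Z$ given $\theta$, and let $\mathbb P_0$ be the standard Gaussian law.

### F.1 Adaptive linear measurements

Consider any deterministic procedure that makes a bounded number of adaptive linear measurements of $Z$. Let $\Pi$ be its transcript, and let $\mathcal M\subseteq\mathbb R^{D\times n}$ be the span of its measurement matrices. Let $U:\mathbb R^n\to\mathbb R^{D\times n}$ be the isometry $a\mapsto\theta a^\top$, and put

$$\Theta=U^\top\mathrm{proj}_{\mathcal M}\,U.$$

This is an $n\times n$ matrix with $0\preceq\Theta\preceq I$.

**Lemma 10.** For every $\theta$,

$$2\,\mathrm{KL}\big(\mathbb P_\theta^\Pi\,\|\,\mathbb P_0^\Pi\big)\le\mathbb E_\theta\,\mathrm{tr}\,h(\Theta),\qquad h(s):=-\log(1-\beta s)-\frac{\beta(1-\beta)s}{1-\beta s}.$$

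*Proof.* Let $f=Z^\top\theta=U^\top Z$ and $b=\beta/(1-\beta)$. Then

$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=(1-\beta)^{-n/2}e^{-b\|f\|^2/2}.$$

Under $\mathbb P_0$ and given $\Pi$, the component of $Z$ in $\mathcal M$ is known, and its component in $\mathcal M^\perp$ is standard Gaussian. This follows by induction on the measurements, since each one is determined by the earlier answers. Thus the conditional law of $f$ is $\mathcal N(\xi,I-\Theta)$, where $\xi=U^\top\mathrm{proj}_{\mathcal M}Z$.

Note that $I+b(I-\Theta)=(I-\beta\Theta)/(1-\beta)$, and put $\psi=(I-\beta\Theta)^{-1}\xi$. The likelihood ratio of the transcript is $\Lambda=\mathbb E_0[d\mathbb P_\theta/d\mathbb P_0\mid\Pi]$. A Gaussian integral gives

$$\begin{aligned}2\log\Lambda&=-\log\det(I-\beta\Theta)-\beta\,\psi^\top(I-\beta\Theta)\psi\\
&\le-\log\det(I-\beta\Theta)-\beta(1-\beta)\|\psi\|^2.\end{aligned}\tag{5}$$

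Under $\mathbb P_\theta$, the conditional law of $f$ is $\mathcal N(\xi,I-\Theta)$ reweighted by $e^{-b\|f\|^2/2}$. This is Gaussian with mean $(1-\beta)\psi$ and covariance $(1-\beta)(I-\Theta)(I-\beta\Theta)^{-1}$. Computing $\mathbb E_\theta\|f\|^2=(1-\beta)n$ by conditioning on $\Pi$ gives

$$(1-\beta)n=(1-\beta)^2\,\mathbb E_\theta\|\psi\|^2+(1-\beta)\,\mathbb E_\theta\,\mathrm{tr}\big[(I-\Theta)(I-\beta\Theta)^{-1}\big].$$

Equivalently, $\mathbb E_\theta\|\psi\|^2=\mathbb E_\theta\,\mathrm{tr}[\Theta(I-\beta\Theta)^{-1}]$. Taking expectations in (5) proves the claim. ∎

Let $\phi(s)=-\log(1-s)$. We will use

$$h(s)=\sum_{j\ge1}(\beta s)^j\Big(\frac1j-(1-\beta)\Big)\le\beta^2\phi(s),\qquad h(1)\le\log\frac1{1-\beta}.\tag{6}$$

For the first inequality, the term $j=1$ equals $\beta^2s$, and each later term is at most $\beta^2s^j/j$.

### F.2 The recursion over half-passes

Divide the run into at most $1/\epsilon$ consecutive phases, each with at most $n/2$ scalar queries $z_i^\top v$. Define the following subspaces:

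- $\mathcal V_j\subseteq\mathbb R^D$ is the span of the vectors $v$ used through phase $j$, with $\mathcal V_0=\{0\}$.
- $\mathcal C_j\subseteq\mathbb R^n$ is the span of the vectors $a$ used through phase $j$.
- $\mathcal S_j\subseteq\mathbb R^n$ is spanned by $\mathcal C_j$ and the coordinate vectors of the samples in the scalar queries of phase $j$ alone.

Put $o_j=\|\mathrm{proj}_{\mathcal V_j}\theta\|^2$ and $\Phi_j=\mathbb E\,\phi(o_j)$.

Fix $j$. Every measurement made through phase $j$ lies in the orthogonal sum

$$\mathcal M=\big(\mathcal V_{j-1}\otimes\mathcal S_j^\perp\big)\oplus\big(\mathcal V_j\otimes(\mathcal S_j\ominus\mathcal C_j)\big)\oplus\big(\mathbb R^D\otimes\mathcal C_j\big).$$

Indeed, this space contains $\mathcal V_{j-1}\otimes\mathbb R^n$, $\mathcal V_j\otimes\mathcal S_j$ and $\mathbb R^D\otimes\mathcal C_j$.

Apply Lemma 10 to the procedure that runs the algorithm through phase $j$ and then measures the rest of $\mathcal M$. On the subspaces $\mathcal S_j^\perp$, $\mathcal S_j\ominus\mathcal C_j$ and $\mathcal C_j$, the matrix $\Theta$ acts as $o_{j-1}$, $o_j$ and $1$, respectively. The second subspace has dimension at most $n/2$, the third has dimension at most $J$, and $o_{j-1}\le o_j$.

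Let $I_j$ be the divergence in Lemma 10, averaged over $\theta$. Using (6) and $n\beta^2=D(1+\epsilon)^2$, we obtain

$$2I_j\le\frac{D(1+\epsilon)^2}2(\Phi_{j-1}+\Phi_j)+J\log\frac1{1-\beta}.\tag{7}$$

We next bound $\Phi_j$ in terms of $I_j$. If $Z\sim\mathbb P_0$ is drawn independently of $\theta$, then $\mathcal V_j$ is independent of $\theta$. In that case $o_j$ is stochastically dominated by a variable $o\sim\mathrm{Beta}(J/2,(D-J)/2)$. For $\zeta=(1-\epsilon)(D-J)/2$,

$$\mathbb E\,e^{\zeta\phi(o)}=\prod_{i=0}^{J/2-1}\frac{(D-J)/2+i}{\epsilon(D-J)/2+i}\le\epsilon^{-J/2}.$$

Apply the inequality $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X$ to the two joint laws of $(\theta,\Pi)$, with $X=\zeta\phi(o_j)$. Since $J\le\epsilon D$, this gives

$$(1-\epsilon)^2D\,\Phi_j\le2I_j+J\log\frac1\epsilon.\tag{8}$$

In particular $\Phi_j$ is finite, because $2I_j\le n\log\frac1{1-\beta}$ by (5).

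Put $\iota=\frac JD\log\frac1{\epsilon(1-\beta)}$. Combining (7) and (8), and using $\epsilon\le1/20$,

$$\Phi_j\le\frac{(1+\epsilon)^2\Phi_{j-1}+2\iota}{1-6\epsilon}\le(1+12\epsilon)\Phi_{j-1}+3\iota .$$

Since $\Phi_0=0$ and $j\le1/\epsilon$, we conclude that $\mathbb E\,o_j\le\Phi_j\le3e^{12}\iota/\epsilon$. ∎

## G Proof of Theorem 7

It suffices to prove a lower bound for each term of (2). In every instance, $d$ samples are public:

$$\sqrt{N(1\pm t)/2}\ (e_j,\pm e_j),\qquad j=1,\dots,D,$$

where $t\in[0,1]$ is chosen below. They contribute $I$ to $\Sigma_{xx}$ and $\Sigma_{yy}$, and $tI$ to $\Sigma_{xy}$. In particular $\mu=1$ is valid. Samples that are not specified are zero.

When $\Sigma_{xx}=\Sigma_{yy}$ and $\Sigma_{xy}\succeq0$, the Cauchy–Schwarz inequality bounds the left side of (3) by

$$\max_{w\in\{u,v\}}\ \frac{w^\top\Sigma_{xy}w}{w^\top\Sigma_{xx}w}.\tag{9}$$

### G.1 The first term

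Let $t=\rho-2\Delta$ and $s=\Delta/(1-t-\Delta)\le1$. Place the sample $\sqrt{Ns}\,(e_j,e_j)$, for a uniformly random $j$, at a uniformly random nonpublic position. Then $\rho_1=t+\Delta$ and $\rho_2=t$, and the average squared norm is $d+2s\le\kappa$. The dataset is therefore admissible.

The ratio in (9) is at most $t+2\Delta w_j^2/\|w\|^2$. So (3) requires $w_j^2\ge\|w\|^2/4$ for $w=u$ or $w=v$. A fixed output can thus succeed for at most $8$ values of $j$.

Run the algorithm on the dataset with the hidden sample replaced by zero. With $N/10$ accesses, it touches the hidden position with probability at most $2/15$. Otherwise it gives the same output on the true dataset. Its success probability is at most $2/15+8/D<1/2$.

### G.2 Embedding the spiked matrix

For the other two terms we add $n$ hidden samples, in one of two ways.

| | Hidden sample $i$ | $\Sigma_{xx}$ | $\Sigma_{yy}$ | $\Sigma_{xy}$ | $F(\omega)$ |
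|---|---|---|---|---|---|
| I | $\sqrt{sN/n}\,(z_i,0)$ | $I+sW$ | $I$ | $tI$ | $t/\sqrt{1+s\omega}$ |
| II | $\sqrt{sN/n}\,(z_i,-z_i)$ | $I+sW$ | $I+sW$ | $tI-sW$ | $(t-s\omega)/(1+s\omega)$ |

Work on the event of Lemma 8. Our parameters will ensure that $\Sigma_{xy}\succeq0$ in embedding II. In both embeddings $F$ is decreasing and $\rho_j=F(\omega_j)$.

The left side of (3) is at most $F(w^\top Ww/\|w\|^2)$ for one of $w=u$ and $w=v$. For embedding I this follows from $|u^\top v|\le\|u\|\|v\|$, and for embedding II it is (9).

We will choose the parameters so that $\epsilon^{-2}\le d^{\alpha/3}$, $1-\beta=\Omega(1/d)$, and

$$|F'(\omega)|\ge\frac{2\Delta}{r\epsilon^2}\qquad\text{for }\omega\in[0,(1-r)^2].\tag{10}$$

Lemma 8 and interlacing give $\omega_1\le(1-r)^2-0.94r\epsilon^2$ and $\omega_2\ge(1-r)^2-0.01r\epsilon^2$. Hence $\rho_1-\rho_2\ge\Delta$ by (10).

If (3) holds, then (10) shows that one of the two output vectors, rescaled to a unit vector $w$, satisfies

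$$w^\top Ww\le\omega_1+\frac{r\epsilon^2}4\le(1-r)^2-\frac{r\epsilon^2}2.$$

On the other hand, $\|W-(1-r)^2I\|\le8r$. Splitting $w$ along $\theta$ and $\theta^\perp$ gives

$$w^\top Ww\ge(1-r)^2-\frac{r\epsilon^2}{100}-24r|w^\top\theta|.$$

Together these imply $|w^\top\theta|\ge\epsilon^2/50$.

Now suppose that the algorithm makes at most $n/(10\epsilon)$ accesses. On inadmissible inputs, we cut it off at its budgets. Each call can be simulated by queries to $Z$ that involve two vectors, with at most two scalar queries per access. Append one scalar query for each output vector.

For large $d$, Lemma 9 applies with $J=2\lfloor d^{1-\alpha}\rfloor+2$. By Markov's inequality, an overlap of $\epsilon^2/50$ is reached with probability

$$O(d^{-\alpha}\epsilon^{-5}\log d)=O(d^{-\alpha/6}\log d)\le0.1 .$$

Conditionally on the event of Lemma 8, the success probability is at most $1/9$. So some dataset in that event defeats the algorithm, and $\Omega(n/\epsilon)$ accesses are necessary.

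It remains to choose the parameters and to check admissibility.

### G.3 The second term

Use embedding I with

$$t=\rho,\qquad s=\frac\kappa{7d},\qquad\epsilon^2=\frac{16\Delta}{s\rho}.$$

If $\epsilon>1/20$, the second term of (2) is $O(d)$, and Section G.1 suffices. Otherwise, let $n$ be the smallest even integer with $n\ge D(1+\epsilon)^2+1$. Then $\frac1{2n}\le1-\beta\le\frac3n$, $n+d\le N$ and $\epsilon^{-2}\le d^{\alpha/3}$. For large $d$ we also have $r\ge0.9$ and $(1-r)^2\le2\epsilon^2$.

- On $[0,(1-r)^2]$ we have $s\omega\le32\Delta/\rho\le1$. So $|F'|\ge\rho s/6$ there, which gives (10).
- We have $\omega_1\le3/n+\epsilon^2/100\le\epsilon^2/50$. So $0\le\rho-\rho_1\le\rho s\omega_1/2\le\Delta$.
- The average squared norm is $d+s\,\mathrm{tr}W\le d+7sD\le\kappa$.

The resulting bound is $\Omega(n/\epsilon)=\Omega(\sqrt{d\kappa\rho/\Delta})$.

### G.4 The third term

The term vanishes if $\rho=1$, so assume $\rho<1$. Let $n$ be the largest even integer not exceeding $N/2$. Then $\sqrt{d/N}\le r\le0.6$ and $n+d\le N$. Use embedding II with

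$$s=\frac{1-\rho}{20}\min\Big\{1,\frac\rho r\Big\},\qquad\epsilon^2=\frac{4\Delta}{sr},\qquad t=\rho+s\omega_*(1+\rho).$$

If $\epsilon>1/20$, the third term of (2) is $O(N)$, and Section G.1 suffices. Otherwise $\beta\le0.63$ and $\epsilon^{-2}\le\rho/\Delta\le d^{\alpha/3}$.

- We have $0\le t\le\rho+2s\le1$.
- Since $\omega_*\ge1-3r$ and $\|W\|\le1+6r$, we have $t-s\|W\|\ge\rho-9rs\ge0$. So $\Sigma_{xy}\succeq0$.
- On $[0,1]$ we have $s/2\le|F'|\le2s$, which gives (10).
- Since $F(\omega_*)=\rho$, we have $|\rho_1-\rho|\le2sr\epsilon^2/100\le\Delta$.
- The average squared norm is at most $d+14sD\le2d\le\kappa$.

The resulting bound is

$$\Omega(n/\epsilon)=\Omega\left(N\sqrt{\frac{(1-\rho)\min\{\rho,\sqrt{d/N}\}}\Delta}\right).\qquad∎$$

## H Other related work

Gao et al. [22] sharpened the logarithmic factors of SI and studied the sample complexity and streaming version of CCA. Avron et al. [23] solve CCA on a sketch of the data, at a cost polynomial in the inverse accuracy. Here the subsample serves only as a preconditioner, so the dependence on accuracy stays polylogarithmic. Subsampled preconditioners have been combined with variance reduction for convex problems in [6, 24]. The exponent $N^{3/4}$ in the third term of (2) first appeared in upper bounds for PCA [7].

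On the lower-bound side, Woodworth and Srebro [25] treat randomized algorithms for convex finite sums, using nonquadratic components that do not arise in CCA. Zhou and Gu [26] obtain an $N^{3/4}$ bound for nonconvex components under a linear-span restriction. The bounds of [17, 27, 28] apply to arbitrary randomized algorithms for eigenproblems or linear systems, but they count products with the full matrix. They therefore do not limit the savings available from subsampling, which is what Theorem 7 does.
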